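\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\Var}{\operatorname{Var}}

\title{Robust Estimation of Item Parameters in Long Tests:\\
Asymptotic Normality and the Critical Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators based on density power divergence and $\gamma$-divergence protect item calibration against aberrant responses. For the one-parameter logistic model, Itaya and Hayashi proved consistency and asymptotic normality at a fixed test length, assuming a unique population root and a nonsingular Jacobian. We prove both conclusions without these assumptions, uniformly over all sufficiently large test lengths $J$ and all hyperparameters $\alpha\in[0,1]$, under the model and under contamination of small weighted mass. Uniqueness is local in general, and holds on the whole parameter box for $\gamma$-divergence when $\alpha\le c/\log^4J$. We also determine how many respondents are needed. As $\alpha J\to\infty$, the asymptotic variance of every estimated difficulty is $\exp\{(1+o(1))\log^2(\alpha J)/(2D^2)\}$, where $D$ is the logistic scale factor. A sample of this size is necessary and, up to a factor $\log^3J$, sufficient. Finally, a suitably tuned $\gamma$-divergence estimator is asymptotically normal around the true difficulties, with error $I^{-1/2+o(1)}$ for $I$ respondents, under any fixed proportion of random guessers below one.
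\end{abstract}

\section{Introduction}
Scores on educational and psychological tests are only as reliable as the item parameters behind them. In item response theory (IRT) these parameters are usually obtained by marginal maximum likelihood estimation (MMLE), which is biased when some respondents guess or answer carelessly.

One remedy weights respondents by person-fit statistics (Hong \& Cheng, 2019). Another limits the effect of poorly fitted cells in a fixed contingency table (Welz, 2024). A third uses density power divergence (DPD; Basu et al., 1998) or $\gamma$-divergence (Fujisawa \& Eguchi, 2008). Sugasawa et al.\ (2024) took this route for linear mixed models, and Itaya and Hayashi (2025) introduced it to IRT.

Theorem 3.1 of Itaya and Hayashi (2025) is the closest predecessor of this study. It shows that their estimators are consistent and asymptotically normal around a root of the population estimating equation. Uniqueness of that root and nonsingularity of the Jacobian are assumed, and the root is not compared with the true difficulties. Moreover, the test length $J$ and the hyperparameter $\alpha$ are fixed, although their simulations show a marked loss of accuracy as $J$ increases.

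A separate literature allows the number of items to grow. Yang and Ma (2024) obtained entrywise guarantees for a pairing estimator in the Rasch model. Cui and Xu (2026) proved consistency and asymptotic normality of MMLE in general latent variable models, with $J$ polynomially related to the sample size $I$ and, for normality, larger than $\sqrt I$. They identified nearly flat directions of the likelihood as a central obstacle. These results do not cover divergence-based estimators or aberrant respondents. Our problem also has a nearly flat direction, but its Jacobian need not be symmetric and its weights can be exponentially small in $J$.

This study proves the two hypotheses of Itaya and Hayashi for long tests, under the model and under an explicit condition on the contamination. It extends their conclusions to varying $J$ and $\alpha$, bounds the bias, and finds the sample size at which the conclusions cease to hold. The answer depends on the product $\alpha J$. When this product is large, the estimators rely on respondents with nearly perfect or nearly zero scores, and the critical sample size is roughly the reciprocal of their frequency.

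The rest of this section describes the model. Section 2 gives the estimators and the contamination model. Section 3 contains the main theorem and its consequences. Section 4 compares it with published simulations, and Section 5 discusses its limits. The supporting estimates are proved in the appendices.

\subsection{IRT Model}
We use the one-parameter logistic model with standard normal abilities and scale factor $D>0$, conventionally $1.702$. We multiply abilities and difficulties by $D$. Then $\theta$ has the $\mathcal N(0,D^2)$ density $f$, and item $j$ is answered correctly with probability $P_j(\theta)=\sigma(\theta-b_j)$, where $\sigma(x)=1/(1+e^{-x})$. A pattern $u\in\{0,1\}^J$ with score $S=\sum_ju_j$ has probability
\[
q(u|\theta;b)=\exp\{\theta S-b^\top u-A(\theta)\},\qquad
A(\theta)=\sum_{j=1}^J\log(1+e^{\theta-b_j}).
\]
Its marginal probability is $q(u;b)=\int q(u|\theta;b)f(\theta)d\theta$. We write $\E_b$ and $\PP_b$ for expectation and probability under this model. The parameter box is $\B=[-B,B]^J$, with $B>1$ fixed. The extremeness of a score is measured by
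\[
k=\min(S,J-S),\qquad \tau=\log\frac{eJ}{1+k}\ge1 .
\]

\section{Robust Estimation}
\subsection{Divergence-Based Estimating Equations}
Let $\alpha\in[0,1]$ and $a=1+\alpha$. For $t\in[1,2]$, let $E_t$ denote integration over $\theta$ against the density proportional to $q(u|\theta;b)^tf(\theta)$. This density depends on $u$ only through $S$. With $P=(P_1,\dots,P_J)^\top$, define
\[
w(u;b)=E_1[q(u|\theta;b)^\alpha],\quad r_t(u;b)=u-E_tP,\quad
Z(b)=\E_bw,\quad \mu(b)=\frac{\E_b[w\,r_a]}{Z(b)} .
\]
The estimating functions are
\begin{equation}\label{psi}
\psi(b;u)=w\,r_a-Z\mu\quad\text{(DPD)},\qquad
\psi(b;u)=w\,(r_a-\mu)\quad\text{($\gamma$-divergence)}.
\end{equation}
These are Eqs.~(3.1) and (3.2) of Itaya and Hayashi (2025), divided by $D$ and $DZ(b)$, respectively. The division changes neither the roots nor the sandwich covariance at a root. Both functions satisfy $\E_b\psi(b;u)=0$, and both give MMLE at $\alpha=0$. We set $\kappa=1$ for DPD and $\kappa=0$ for $\gamma$-divergence.

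\subsection{Aberrant Responses}
The patterns $u_1,\dots,u_I$ are independent draws from
\[
p=(1-\epsilon)\,q(\cdot\,;b^0)+\epsilon h,\qquad
\|b^0\|_\infty\le B-1,\qquad 0\le\epsilon\le\bar\epsilon<1,
\]
where $h$ is any distribution on $\{0,1\}^J$. Our results involve
\[
\Lambda=e^2+\alpha J,\qquad \ell=\log\Lambda,\qquad
N=\exp\Big(\frac{\ell^2}{2D^2}\Big),\qquad \Omega=\ell^{\,\ell}.
\]
All four quantities are bounded when $\alpha J$ is bounded. When $\alpha J\to\infty$, every fixed power of $\Omega$ is $N^{o(1)}$.

Put $c_0=\log(1+e^{-B})$. Every incorrect answer has probability at most $e^{-c_0}$ when $\theta\ge0$, and so does every correct answer when $\theta\le0$. Hence $w(u;b)\le\bar w(u):=e^{-c_0\alpha k}$ on $\B$. We measure contamination by its weighted mass
\[
\eta=\epsilon\,\big(N\,\E_h[\bar w\tau^2]+\kappa\big).
\]
For $\gamma$-divergence, $\eta$ can be small even when $\epsilon$ is not. The idea that a weighted mass controls the bias is due to Fujisawa and Eguchi (2008).

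\section{Properties of the Robust Estimators}
This section first establishes the asymptotic theory and then describes the influence function. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $B,D,\bar\epsilon$. Since $\Omega\ge4$ and $\Lambda\le\Omega^2$, constants and powers of $\Lambda$ can be absorbed in $\Omega^C$.

\subsection{Asymptotic Properties}
Let $\PP_I$ denote the sample average, and put
\[
\Psi(b)=\E_p\psi(b;u),\qquad \Psi^{(I)}(b)=\PP_I\psi(b;u),\qquad V(b)=\nabla\Psi(b).
\]
At a root $b^*$ of $\Psi$ with $V(b^*)$ nonsingular, the influence function and the sandwich covariance are
\[
\IF(u)=-V(b^*)^{-1}\psi(b^*;u),\qquad \Sigma=\E_p[\IF\,\IF^\top].
\]
Their sample versions at a root $\hat b$ of $\Psi^{(I)}$ are denoted by $\widehat\IF$ and $\widehat\Sigma$.

\begin{theorem}\label{main}
There are constants $J_0,C_0,C_1,C_2$, depending only on $B,D,\bar\epsilon$, such that the following holds for both divergences. Let $J\ge J_0$, $\alpha\in[0,1]$ and $\eta\le\Omega^{-C_2}$. Put $\U=\{b:\|b-b^0\|_\infty\le\Omega^{-C_1}\}$.
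\begin{enumerate}
\item[(i)] $\Psi$ has exactly one root $b^*$ in $\U$. The matrix $V(b^*)$ is nonsingular, and $\|b^*-b^0\|_\infty\le\Omega^{C_1}\eta$.
\item[(ii)] For every item $j$, $\ \Omega^{-C_2}N\le\Sigma_{jj}\le\Omega^{C_2}N$.
\item[(iii)] Let $J,\alpha,b^0,\epsilon,h$ vary with $I$, subject to the above conditions and to
\begin{equation}\label{size}
\frac{I}{\Omega^{C_2}N\log^3J}\to\infty .
\end{equation}
With probability tending to one, $\Psi^{(I)}$ has exactly one root $\hat b$ in $\U$. It satisfies
\begin{gather}
\|\hat b-b^*\|_\infty=O_P\big(\Omega^{C_1}\sqrt{N\log J/I}\big)=o_P(1),\label{rate}\\
\max_j\sqrt{I/\Sigma_{jj}}\;\big|\hat b_j-b_j^*-\PP_I\IF_j\big|\xrightarrow{P}0 .\label{lin}
\end{gather}
For any sequence of items $j$,
\[
\sqrt{I/\Sigma_{jj}}\,(\hat b_j-b^*_j)\rightsquigarrow\mathcal N(0,1),\qquad
\widehat\Sigma_{jj}/\Sigma_{jj}\xrightarrow{P}1 .
\]
\item[(iv)] For $\gamma$-divergence, $\U$ may be replaced by $\B$ in (i) and (iii) whenever
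\begin{equation}\label{range}
J\ge C_0\Lambda\ell^4 ,
\end{equation}
and in particular whenever $\alpha\le c/\log^4J$.
\end{enumerate}
\end{theorem}

\begin{proof}
A common shift of all difficulties is the nearly flat direction. To account for it, we measure estimating functions in the norm
\[
\|z\|_*=\|z\|_\infty+|\one^\top z|,
\]
and Jacobians in the operator norm from $\|\cdot\|_\infty$ to $\|\cdot\|_*$. By Lemma~\ref{envelope}, $\psi$ and its first two derivatives are bounded on $\B$ by $\Omega^CF$, where $F=\bar w\tau+\kappa/N$. Lemma~\ref{weights}(b) and the definition of $\eta$ give
\begin{equation}\label{moments}
\E_{b^0}F\le\Omega^C/N,\qquad \epsilon\,\E_hF\le\eta/N,\qquad \E_pF^2\le\Omega^C/N .
\end{equation}
Let $V_0=(1-\epsilon)\E_{b^0}\nabla\psi(b^0;u)$. The central estimate, Proposition~\ref{inverse}(a), is
\begin{equation}\label{V0}
\|V_0^{-1}z\|_\infty\le\Omega^CN\|z\|_* .
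\end{equation}
The constants $C$ below do not depend on $C_1$ or $C_2$. We choose $C_1$ sufficiently large and then $C_2$ sufficiently large.

\emph{Part (i).} By \eqref{moments}, for $b\in\U$,
\[
\|\Psi(b^0)\|_*\le\Omega^C\eta/N,\qquad
\|V(b)-V_0\|\le\Omega^C(\|b-b^0\|_\infty+\eta)/N .
\]
By \eqref{V0}, the map $b\mapsto b-V_0^{-1}\Psi(b)$ has derivative of norm at most $1/4$ on $\U$. It moves $b^0$ by at most $\Omega^C\eta\le\Omega^{-C_1}/4$. The contraction principle gives a unique root, with $\|b^*-b^0\|_\infty\le\Omega^C\eta$. A Neumann series shows that $V(b^*)$ is invertible and also satisfies \eqref{V0}.

\emph{Part (ii).} We now have
\begin{equation}\label{IFupper}
|\IF_j|\le\Omega^CNF ,
\end{equation}
and \eqref{moments} gives the upper bound.

For the lower bound, let $\phi=-\IF_j$, and let $s$ be the $j$th coordinate of $r_1(u;b^0)=-\nabla\log q(u;b^0)$. Then $|s|\le1$ and $\E_{b^0}s=0$. Differentiating $\E_b\psi(b;u)=0$ shows that $(1-\epsilon)\E_{b^0}[\psi(b^0;u)s]$ is the $j$th column of $V_0$. The bounds in part (i) therefore give
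\[
(1-\epsilon)\E_{b^0}[\phi s]=1+O(\Omega^C\eta)\ge3/4 .
\]
By \eqref{psi}, $\phi=\phi_0+\phi_1$, where $\phi_0$ is a constant, $|\phi_0|\le\kappa\Omega^C$ and $|\phi_1|\le\Omega^CN\bar w\tau$. Since $s$ is centered, $\E_{b^0}|\phi_1|\ge3/4$.

Apply Lemma~\ref{weights}(b) with $M$ a large constant. Because $\log(\Omega^CN)\lesssim\ell^2$, the set $\{k>k_M\}$ contributes at most $1/4$ to $\E_{b^0}|\phi_1|$. Its complement has probability at most $\Omega^C/N$. Consequently
\[
\|\phi_1\|_{L^2(\PP_{b^0})}\ge\Omega^{-C}\sqrt N,\qquad \max_u|\phi_1|\ge\Omega^{-C}N .
\]
In either norm $\|\phi\|\ge3/4$, so $\|\phi_1\|\le\|\phi\|+|\phi_0|\le\Omega^C\|\phi\|$. Since $\Sigma_{jj}\ge(1-\bar\epsilon)\E_{b^0}\phi^2$, this proves (ii). It also proves
\begin{equation}\label{IFlower}
\max_u|\IF_j(u)|\ge\Omega^{-C}N .
\end{equation}

\emph{Part (iii).} For $m$ functions $g$ with $|g|\le F$, symmetrization and the sub-Gaussian maximal inequality give
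\[
\E\max_g|\PP_Ig-\E_pg|\lesssim\{\E_pF^2\log(2m)/I\}^{1/2}.
\]
Put $\delta=\sqrt{N\log J/I}$. Applying this inequality with the entrywise bounds of Lemma~\ref{envelope}, we obtain
\[
\|\Psi^{(I)}(b^*)\|_*+\|\nabla\Psi^{(I)}(b^*)-V(b^*)\|+|\PP_IF-\E_pF|
=O_P(\Omega^C\delta/N).
\]
In particular, with probability tending to one, the second derivative of $\Psi^{(I)}$ is at most $\Omega^C/N$ throughout $\B$, and $b\mapsto b-V_0^{-1}\Psi^{(I)}(b)$ is $1/2$-Lipschitz on $\U$. This map moves $b^*$ by $O_P(\Omega^C\delta)=o_P(\Omega^{-C_1})$. Existence, uniqueness and \eqref{rate} follow.

Taylor's formula now gives $\|\hat b-b^*-\PP_I\IF\|_\infty=O_P(\Omega^C\delta^2)$. By the lower bound on $\Sigma_{jj}$ just proved, \eqref{IFupper} and \eqref{size},
\[
\sqrt{\frac I{\Sigma_{jj}}}\,\Omega^C\delta^2+\frac{\max_u|\IF_j|}{\sqrt{I\Sigma_{jj}}}
\le\Omega^{C'}\sqrt{\frac NI}\,\log J\to0 .
\]
The first term gives \eqref{lin}. The second gives Lindeberg's condition and, by Chebyshev's inequality, $\PP_I\IF_j^2/\Sigma_{jj}\xrightarrow{P}1$. Finally, $|\widehat\IF_j-\IF_j|\le O_P(\Omega^C\delta)NF$ uniformly in $u$. Thus $\PP_I(\widehat\IF_j-\IF_j)^2=O_P(\Omega^C\delta^2N)=o_P(\Sigma_{jj})$, which proves the last claim.

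\emph{Part (iv).} By Proposition~\ref{inverse}(b), every $b\in\B\setminus\U$ satisfies
\[
N\|\Psi(b)\|_*\ge\Omega^{-C-C_1}-\Omega^C\eta\ge\tfrac12\Omega^{-C-C_1}.
\]
By Lemma~\ref{uniform} and \eqref{size}, $N\sup_\B\|\Psi^{(I)}-\Psi\|_*=o_P(\Omega^{-C-C_1})$. Hence $\Psi$ has no root in $\B\setminus\U$, and with probability tending to one neither does $\Psi^{(I)}$.
\end{proof}

For fixed $J,\alpha,p$, expansion \eqref{lin} gives $\sqrt I(\hat b-b^*)\rightsquigarrow\mathcal N(0,\Sigma)$. This is the conclusion of Itaya and Hayashi, with both of their hypotheses now proved. When $\alpha J$ is bounded, the variances are of order one and $I\gg\log^3J$ suffices. When $\alpha J$ diverges, the factor $N$ in \eqref{size} cannot be improved.

\begin{corollary}\label{threshold}
Fix $\alpha\in(0,1]$ and let $\epsilon=0$. Suppose that $J\to\infty$ and $2D^2\log I/\log^2J\to\lambda$. If $\lambda>1$, the root $\hat b$ is consistent for $b^0$ in the maximum norm and $\sqrt{I/\Sigma_{jj}}(\hat b_j-b_j^0)\rightsquigarrow\mathcal N(0,1)$. If $\lambda<1$, no sequence of roots has both properties.
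\end{corollary}
\begin{proof}
Here $b^*=b^0$ and $\ell=\log J+O(1)$, so $\lambda>1$ implies \eqref{size}. Conversely, consistency and the normal limit together force $I/\Sigma_{jj}\to\infty$. By part (ii), this requires $I\gg\Omega^{-C_2}N$, which fails for $\lambda<1$.
\end{proof}

The same argument shows that $I\gg\Omega^{-C_2}N$ is necessary for every sequence $\alpha$. On the other hand, guessers are suppressed exponentially in $\alpha J$, while $\log N$ grows only like $\log^2(\alpha J)$. Their bias can therefore be removed at little cost.

\begin{corollary}\label{guess}
Fix $\epsilon<1$ and $\rho>0$, and suppose that $h(k<\rho J)\le e^{-\rho J}$. Let $J\ge\log^3I$ and $\log J=I^{o(1)}$. Use $\gamma$-divergence with $\alpha=\log^2I/J$. With probability tending to one there is exactly one root $\hat b$ in $\B$, and
\[
\|\hat b-b^0\|_\infty=O_P(I^{-1/2+o(1)}),\qquad
\sqrt{I/\widehat\Sigma_{jj}}\,(\hat b_j-b_j^0)\rightsquigarrow\mathcal N(0,1).
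\]
\end{corollary}
\begin{proof}
We have $\ell\sim2\log\log I$, so $\Omega^CN=I^{o(1)}$ for every $C$. Hence \eqref{size} and \eqref{range} hold. Also
\[
\eta\le N\{e^{-c_0\rho\log^2I}\log^2(e/\rho)+e^{-\rho J}\log^2(eJ)\},
\]
which is smaller than every power of $1/I$. By parts (i) and (ii), $b^*$ can be replaced by $b^0$ in part (iii).
\end{proof}

The tuning uses neither $\epsilon$ nor $\rho$, and only the scores of aberrant respondents are restricted. By Hoeffding's inequality, the condition covers respondents who guess on a fixed positive fraction of the items, as in Scenario 1 of Itaya and Hayashi (2025).

Part (iv) is false for DPD, even without contamination.

\begin{proposition}\label{spurious}
There are $B$ and $\lambda$ such that, for all large even $J$, the DPD equation $\Psi=0$ with $\alpha=\lambda/J$, $\epsilon=0$ and a suitable $b^0$ has a second root in $\B$.
\end{proposition}
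\begin{proof}
Give half of the items difficulty $-1-L$ and half $-1+L$. Obtain $b$ by shifting the first half by $x+y$ and the second by $x-y$. By symmetry it suffices to solve $\Psi_1=\one^\top\Psi=0$.

Given the true ability $\theta$, Lemma~\ref{posterior} shows that, as $J\to\infty$, $E_t$ concentrates at the solution $\vartheta$ of $\sum_j\sigma(\vartheta-b_j)=\sum_j\sigma(\theta-b_j^0)$. By \eqref{logw} and the law of large numbers, $w$ has a positive limit. Lemmas~\ref{weights} and \ref{envelope} give uniform integrability and equicontinuity. Hence $\Psi_1$ and $\one^\top\Psi$ converge locally uniformly in $(x,y)$.

For $y\ne0$, the difference $\vartheta-\theta$ lies strictly between $x-y$ and $x+y$. Since $\mu_1=O(\alpha)$, the limit of $\Psi_1$ has the sign of $y$. At $y=0$, identity \eqref{T} shows that $D^2\one^\top\Psi$ tends to
\[
G(x)=\int e^{-\lambda\mathcal E(\theta)}(\theta+x)\{f(\theta)-f(\theta+x)\}\,d\theta ,
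\]
where $\mathcal E(\theta)$ is the average entropy of an item response under $b^0$.

Take $\lambda=Me^L/L$. As $L\to\infty$, $\lambda\mathcal E(\theta)\to M\cosh(\theta+1)$. As $M\to\infty$, the resulting weight concentrates at $\theta=-1$. For large $M$ and then large $L$, it follows that $G(3/2)<0<G(3)$. The Poincar\'e--Miranda theorem on a thin rectangle $[3/2,3]\times[-y_0,y_0]$ gives a root for large $J$, and $B=L+5$ suffices.
\end{proof}

\subsection{Influence Function}
Itaya and Hayashi observed numerically that all-correct and all-incorrect patterns gain influence as $\alpha$ increases. Bounds \eqref{IFupper} and \eqref{IFlower} quantify the role of extreme scores in long tests. Under the conditions of Theorem~\ref{main},
\[
|\IF_j(u)|\le\Omega^C\big(Ne^{-c_0\alpha k}\tau+\kappa\big),\qquad
\Omega^{-C}N\le\max_u|\IF_j(u)|\le\Omega^CN\log J .
\]
For fixed $\alpha>0$, patterns with $k\asymp J$ thus have exponentially small influence under $\gamma$-divergence. Nevertheless, the gross-error sensitivity of both estimators grows faster than every power of $J$. For each coordinate of MMLE it is $O(\log J)$.

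\section{Numerical Analysis}
We ran no new simulations. Table~\ref{tab} rearranges the root-mean-square errors in Table 5 of Itaya and Hayashi (2025), for $I=1000$ without guessing. The errors increase with $\alpha J$, and the two designs with $\alpha J=4.5$ nearly agree. This is consistent with Theorem~\ref{main}(ii). The comparison is only qualitative, because $\Omega$ is not negligible at these test lengths.

\begin{table}[ht]
\centering\small
\caption{Published errors ordered by $\alpha J$ (MMLE: 0.057--0.058)}\label{tab}
\vspace{1mm}
\begin{tabular}{lccccccccc}
\toprule
$\alpha J$&1.5&3&4.5&4.5&7.5&9&13.5&15&22.5\\
$J$&15&30&45&15&15&30&45&30&45\\
\midrule
DPD&.058&.060&.066&.067&.080&.086&.126&.133&.280\\
$\gamma$-divergence&.058&.060&.066&.067&.081&.086&.126&.133&.278\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Directions}
This study extended the asymptotic theory of the DPD and $\gamma$-divergence estimators to long tests and proved its regularity conditions. A fixed hyperparameter requires a sample larger than every power of the test length. A hyperparameter slightly above the scale $1/J$ lets $\gamma$-divergence remove the bias from guessers at a nearly parametric rate.

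The results have limits. The constants, including $J_0$, have not been evaluated and may be large. For short tests, or for large $\eta$, the earlier conditional theorem is still the one to use. Uniqueness on $\B$ for $\gamma$-divergence outside \eqref{range} remains open. The formula for $N$ and Corollary~\ref{guess} rely on normal abilities. Other ability distributions and models with discrimination parameters are natural next cases.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics, 4}, 384--414.

Basu, A., Harris, I. R., Hjort, N. L., \& Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika, 85}, 549--559.

Cui, C., \& Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

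Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics, 35}, 1317--1321.

Fujisawa, H., \& Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{Journal of Multivariate Analysis, 99}, 2053--2081.

H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Annals of Mathematical Statistics, 35}, 1491--1523.

Hong, M. R., \& Cheng, Y. (2019). Robust maximum marginal likelihood (RMML) estimation for item response theory models. \emph{Behavior Research Methods, 51}, 573--588.

Itaya, Y., \& Hayashi, K. (2025). Robust estimation of item parameters via divergence measures in item response theory. arXiv:2502.10741.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}. arXiv:1605.00251.

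Sugasawa, S., Hui, F. K. C., \& Welsh, A. H. (2024). Robust linear mixed models using hierarchical gamma-divergence. arXiv:2407.01883.

Welz, M. (2024). Robust estimation and inference with categorical data. arXiv:2403.11954.

Yang, Y., \& Ma, C. (2024). Random pairing MLE for estimation of item parameters in Rasch model. arXiv:2406.13989.
\par\endgroup

\appendix
\section{Posterior Distributions and Weights}
Throughout the appendices $J\ge J_0$, and $o(1)$ terms are uniform as $J\to\infty$. ``By symmetry'' refers to $(u,\theta,b)\mapsto(\one-u,-\theta,-b)$. Derivatives in $b$ are taken along directions of maximum norm at most one, and $\partial_l=\partial/\partial b_l$.

Allow $S$ to be real in $[0,J]$. The density defining $E_t$ is proportional to $e^{-U}$, where
\[
U(\theta)=t\{A(\theta)-\theta S\}+\theta^2/(2D^2).
\]
Let $\hat\theta$ minimize $U$, and put $n=U''(\hat\theta)$. Since $E_tU'=0$,
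\begin{equation}\label{T}
T_t:=S-E_tA'=\one^\top r_t=E_t\theta/(tD^2).
\end{equation}

\begin{lemma}\label{posterior}
The following hold uniformly in $b\in\B$, $t\in[1,2]$ and $S$.
\begin{enumerate}
\item[(a)] $n\asymp Je^{-|\hat\theta|}\asymp k+\log J$. With $v=\theta-\hat\theta$ and $0\le m\le5$,
\[
E_t[|v|^me^{2|v|}]\lesssim n^{-m/2},\qquad |E_tv|\lesssim\frac1n,\qquad
\frac{\partial T_t}{\partial S}=\frac{1+o(1)}{D^2n}.
\]
In particular, $|\hat\theta|+|T_t|\lesssim\tau$.
\item[(b)] Suppose that the first and second derivatives of $\phi(\theta,b)$ are bounded by $M$. Then $\partial_tE_t\phi$ and the first two $b$-derivatives of $E_t\phi$ are $O(M)$. Moreover, $|\partial_lE_t\phi|\lesssim M/J+\sup|\partial_l\phi|$. In particular, $|aT_a-T_1|\lesssim\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By symmetry let $\hat\theta\le0$. Then
\begin{equation}\label{mode}
A'(\hat\theta)=S+|\hat\theta|/(tD^2),\qquad A'(\hat\theta)\asymp A''(\hat\theta)\asymp Je^{-|\hat\theta|}.
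\end{equation}
Also $S\le A'(0)\le(1-c)J$, so $S\asymp k$. Thus $Je^{-|\hat\theta|}\asymp k+|\hat\theta|$. This forces $|\hat\theta|\lesssim\log J\lesssim k+|\hat\theta|$ and proves the first claim.

As in Bach (2010), the inequality $|U'''|\le U''$ gives $e^{-|v|}\le U''(\hat\theta+v)/n\le e^{|v|}$. The density of $v$ is proportional to $e^{-\Phi}$, where
\[
\Phi(v)=v^2\int_0^1(1-s)U''(\hat\theta+sv)\,ds\ge cn\min(v^2,|v|).
\]
Furthermore, $\Phi(z/\sqrt n)\to z^2/2$ locally uniformly, since $n\gtrsim\log J$. This gives the moment bounds and $\Var_t\theta=(1+o(1))/n$. Now use $\partial T_t/\partial S=\Var_t\theta/D^2$. The bound on $E_tv$ follows from $E_tU'=0$ and $|U'(\hat\theta+v)-nv|\le nv^2e^{|v|}$.

(b) Implicit differentiation gives
\[
\partial_t\hat\theta=\frac{\hat\theta}{tD^2n}=O(1),\qquad
\partial_l\hat\theta=\frac{t\sigma'(\hat\theta-b_l)}{n}=O(1/J).
\]
Since $|\sigma''|,|\sigma'''|\le\sigma'$, the second $b$-derivatives of $\hat\theta$ are bounded too. Hence $\partial_t\Phi$, $J\partial_l\Phi$ and the first two $b$-derivatives of $\Phi$ are $O(nv^2e^{|v|})$. Write
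\[
E_t\phi=\phi(\hat\theta,b)+\frac{\int\{\phi(\hat\theta+v,b)-\phi(\hat\theta,b)\}e^{-\Phi(v)}dv}{\int e^{-\Phi(v)}dv}.
\]
The expression in braces is at most $M|v|$ in absolute value. Its derivatives are $O(M)$, and its $\partial_l$-derivative is $O(M/J+\sup|\partial_l\phi|)$. Differentiate under the integrals and apply (a). The last claim is the case $\phi=\theta$.
\end{proof}

For $b,b'\in\B$, put $Z(b',b)=\E_{b'}w(u;b)$. We call $q(u;b')w(u;b)/Z(b',b)$ the \emph{weighted law} of the pair $(b',b)$, and denote its expectation by $\tE$.

\begin{lemma}\label{weights}
The following hold uniformly in $b,b'\in\B$.
\begin{enumerate}
\item[(a)] Both $\E_{b'}[w;S\le J/3]$ and $\E_{b'}[w;S\ge2J/3]$ are at least $\Lambda^{-C}/N$.
\item[(b)] For $M\ge9$, let $k_M=M\ell^2J/\Lambda$. Then $\PP_{b'}(k\le k_M)\le\Omega^{C(M)}/N$, and $\bar w\le e^{-cM\ell^2}$ on $\{k>k_M\}$. Also $\E_{b'}\tau^4\lesssim1$ and $Z(b',b)\le\E_{b'}[\bar w\tau^2]\le\Omega^C/N$.
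\item[(c)] $\tE(\alpha k+\tau)^2\lesssim\ell^4$.
\item[(d)] If \eqref{range} holds with $C_0$ large enough, then $\tE k\ge cJ/\Lambda$, with $c$ independent of $C_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Jensen's inequality gives
\begin{equation}\label{wlower}
-\log w\le\alpha E_1[A(\theta)-\theta S+b^\top u]\lesssim\alpha(k\tau+\log J).
\end{equation}
For the last step, assume $\hat\theta\le0$ by symmetry, and use $S\asymp k$, $A(\theta)\lesssim Je^\theta$ and Lemma~\ref{posterior}. The right side is $O(\ell)$ when $k\le2J/\Lambda$.

Each interval $\pm[\ell+B,\ell+B+1]$ has prior mass at least $\Lambda^{-C}/N$. On the positive interval, $J-S$ has conditional mean at most $J/\Lambda$. Hence $J-S\le2J/\Lambda<J/3$ with conditional probability at least $1/2$. The negative interval is treated in the same way.

(b) If $|\theta|\le x$, both $S$ and $J-S$ have conditional mean at least $2c_1Je^{-x}$, for a constant $c_1>0$. Chernoff's bound gives, for $x\ge0$,
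\begin{equation}\label{tail}
\PP_{b'}(k\le c_1Je^{-x})\le2e^{-x^2/(2D^2)}+2\exp(-c_1Je^{-x}/4).
\end{equation}
For the first claim we may assume $M\ge4/D^2$. Choose $x$ with $c_1Je^{-x}=k_M$, so that $x=\ell-2\log\ell-\log(M/c_1)$. Since $J/\Lambda\ge1/2$, both terms in \eqref{tail} are at most $\Omega^{C(M)}/N$. If $x<0$, then $N$ is bounded in terms of $M$ and the claim is trivial.

The set $\{k>k_M\}$ is empty when $\alpha J\le1$. Otherwise $\alpha k_M\ge M\ell^2/9$. This proves the second claim.

Taking $x=y/2$ in \eqref{tail} gives
\begin{equation}\label{tautail}
\PP_{b'}(\tau\ge y)\lesssim e^{-cy^2},
\end{equation}
because the event implies $k<Je^{1-y}$ and is empty unless $J\ge e^{y-1}$. Thus $\E_{b'}\tau^4\lesssim1$. The bound on $\E_{b'}[\bar w\tau^2]$ follows by splitting at $\tau=M\ell$ and at $k=k_M$, with $M$ large.

(c) By (a), $Z(b',b)\ge e^{-C\ell^2}$. The weighted probabilities of $\{\alpha k\ge y\}$ and $\{\tau\ge y\}$ are therefore at most $e^{C\ell^2-c_0y}$ and $e^{C\ell^2-cy^2}$. Integrate these bounds.

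(d) Take $x=\ell+C'$ in \eqref{tail}, with $C'$ so large that the first term is at most $Z(b',b)/4$. For large $C_0$ the same bound holds for the second term. Since $w\le1$, the event $k>c_1e^{-C'}J/\Lambda$ has weighted probability at least $1/2$.
\end{proof}

\begin{lemma}\label{envelope}
On $\B$, the function $\psi$ and its first two directional derivatives have $\|\cdot\|_*$-norm at most $\Omega^CF$, where $F=\bar w\tau+\kappa/N$. Moreover,
\[
|\partial_l\psi_j|\le\Omega^CF\,(1_{\{j=l\}}+1/J),\qquad |\partial_l\one^\top\psi|\le\Omega^CF/J .
\]
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{logw}
\log w=\int_1^aE_t[\log q(u|\theta;b)]\,dt .
\end{equation}
Apply Lemma~\ref{posterior}(b) to $\log q$, $P_j$ and $\theta$. The first two derivatives of $\log w$ are $O(\Lambda)$, and those of $r_a$ are $O(1)$ in $\|\cdot\|_*$. Also $\|r_a\|_*\lesssim\tau$, and
\[
|\partial_l\log w|\lesssim\alpha,\qquad |\partial_lr_{a,j}|\lesssim1_{\{j=l\}}+1/J,\qquad |\partial_lT_a|\lesssim1/J .
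\]
Next, $Z=\int e^{-H}f\,d\theta$, where
\begin{equation}\label{H}
H(\theta)=-\sum_j\log\{P_j^a+(1-P_j)^a\}.
\end{equation}
With $g(x)=\sigma(ax)-\sigma(x)$, we have $\partial_jH=a\,g(\theta-b_j)$ and $\mu_j=Z^{-1}\int g(\theta-b_j)e^{-H}f\,d\theta$. The functions $g,g',g''$ are uniformly $O(\alpha)$. Thus $\mu_j$ and $\partial_l\log Z$ are $O(\alpha)$, and $\partial_l\mu_j=O(\alpha1_{\{j=l\}}+\alpha^2)$. The first two derivatives of $\log Z$ are $O(\Lambda^2)$, and those of $\mu_j$ are $O(\alpha\Lambda^2)$. The product rule, $\alpha\le\Lambda/J$ and $Z\le\Omega^C/N$ finish the proof.
\end{proof}

For $d\in[-2B,2B]^J$, consider the law proportional to $e^{-d^\top u}$ on patterns with score $S$. Let $\pi(S;d)$ be its mean and $\Gamma(S;d)$ its covariance. This is the rejective sampling law of H\'ajek (1964), who obtained approximations of the following type. We need bounds that hold at every score.

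\begin{lemma}\label{conditional}
(a) $\Gamma\one=0$, and $-\Gamma_{jl}\gtrsim k/J^2$ for $j\ne l$.
(b) If $b\in\B$ and $\|d-b\|_\infty\le\alpha B$, then $\|\pi(S;d)-E_tP\|_\infty\lesssim(\alpha k+\tau)/J$.
\end{lemma}
\begin{proof}
(a) The first claim holds because the score is fixed. For the second, assume $0<S<J$, and let $p_{00},p_{01},p_{10},p_{11}$ be the probabilities of $(u_j,u_l)$. Swapping two coordinates changes the probability of a pattern by a bounded factor. The values $p_{10}$, summed over ordered pairs, total $S(J-S)$. Hence $p_{10}\asymp p_{01}\asymp k/J$.

Let $e_m$ be the elementary symmetric polynomials in the $J-2$ numbers $e^{-d_i}$, $i\ne j,l$. Newton's inequality gives
\[
\frac{p_{11}p_{00}}{p_{10}p_{01}}=\frac{e_{S-2}e_S}{e_{S-1}^2}
\le\frac{(S-1)(J-S-1)}{S(J-S)}\le1-\frac1k .
\]
Thus $-\Gamma_{jl}=p_{10}p_{01}-p_{11}p_{00}\gtrsim k/J^2$.

(b) Let $0<S<J$, and write $\pi_j=\sigma(\vartheta-d_j)$. A sum of independent trials with success probabilities $\sigma(\vartheta-d_i)$, $i\ne j$, then gives equal mass to $S-1$ and $S$. By log-concavity, these are its modes. Every mode of such a sum is within one of its mean (Darroch, 1964), so $|\sum_i\sigma(\vartheta-d_i)-S|\le2$. It follows that $\sigma'(\vartheta-d_i)\lesssim k/J$ for all $i$, and hence
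\[
|\pi_j-P_j(\vartheta)|\lesssim\alpha k/J,\qquad |A'(\vartheta)-S|\lesssim1+\alpha k .
\]
These bounds also hold for $S=0$ and $S=J$, with $\vartheta=-\infty$ and $\vartheta=\infty$. Since $P_j'\lesssim A''/J$ and $|A'(\hat\theta)-S|\lesssim\tau$, we get $|P_j(\vartheta)-P_j(\hat\theta)|\lesssim(\alpha k+\tau)/J$. Finally, Taylor's formula and Lemma~\ref{posterior}(a) give
\[
|E_tP_j-P_j(\hat\theta)|\lesssim(n/J)\{|E_tv|+E_t[v^2e^{|v|}]\}\lesssim1/J.\qedhere
\]
\end{proof}

\section{Inversion of the Population Equation}
\begin{proposition}\label{inverse}
For suitable $C_0$ and $J_0$, the following hold.
\begin{enumerate}
\item[(a)] For both divergences, all $\alpha\in[0,1]$ and all $x\in\mathbb R^J$,
\[
\|\E_{b^0}[\nabla\psi(b^0;u)]\,x\|_*\ge\Omega^{-C}N^{-1}\|x\|_\infty .
\]
\item[(b)] For $\gamma$-divergence under \eqref{range}, and all $b\in\B$,
\[
\|\E_{b^0}\psi(b;u)\|_*\ge\Omega^{-C}N^{-1}\|b-b^0\|_\infty .
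\]
\end{enumerate}
\end{proposition}
\begin{proof}
Differentiating $\E_b\psi(b;u)=0$ shows that the matrix in (a) is $Z(b^0)W$, where $W=\langle r_a,r_1^\top\rangle$. Here $\langle\cdot,\cdot\rangle$ is taken under the weighted law of $(b^0,b^0)$. It denotes the expected product for DPD and the covariance for $\gamma$-divergence. Write $\|\cdot\|$ for the associated seminorm. By Lemma~\ref{weights}(a), it suffices to prove
\begin{equation}\label{goal}
\|Wx\|_*\ge\Omega^{-C}\|x\|_\infty .
\end{equation}
We write $x=\bar x\one+y$ with $\one^\top y=0$.

\medskip\noindent\textbf{Case 1: condition \eqref{range} holds.}
We treat (a) and (b) together, taking $b=b^0$ for (a). Put $b_s=b+s(b^0-b)$ for $s\in[0,1]$. Let $\tE^s$ refer to the weighted law of $(b_s,b)$, and let $\langle\cdot,\cdot\rangle$ now be averaged over $s$. Given $S$, this law is that of Lemma~\ref{conditional} with $d=b_s+\alpha b$. Define
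\begin{gather*}
X=\pi(S;ab)-E_aP\big|_{b},\qquad Y=\pi(S;b_s+\alpha b)-E_1P\big|_{b_s},\\
L=\int_0^1\tE^1\,\Gamma(S;b_s+\alpha b)\,ds,\qquad W=L+\langle X,Y^\top\rangle .
\end{gather*}
When $b=b^0$, conditioning on $S$ shows that this is the matrix $W$ above. For $\gamma$-divergence, differentiation in $s$ gives
\[
\frac{\E_{b^0}\psi(b;u)}{Z(b^0,b)}
=\tE^1[\pi(S;b^0+\alpha b)-\pi(S;ab)]+\tE^1X-\tE^0X=W(b-b^0).
\]
So \eqref{goal} implies (b) as well.

Lemmas~\ref{weights}(c) and \ref{conditional}(b) give $\|X_j\|+\|Y_j\|\lesssim\ell^2/J$. Moreover, $\one^\top X=T_a$, evaluated at $b$, and $\one^\top Y=T_1$, evaluated at $b_s$. We claim that
\begin{equation}\label{angle}
\min(\|T_a\|,\|T_1\|)\ge\Omega^{-C},\qquad \langle T_a,T_1\rangle\ge c\|T_a\|\|T_1\|,
\end{equation}
with constants independent of $C_0$ once $C_0$ is large.

Both functions have $S$-derivative of order $1/(k+\log J)$. By Lemma~\ref{weights}(a,b), each of $\{S\le J/3\}$ and $\{S\ge2J/3\}$ has weighted probability at least $\Omega^{-C}$. This proves the first inequality. For $\gamma$-divergence, the second follows by writing a covariance as half the expected product of the increments between two independent scores.

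For DPD we have $\|T_1\|\gtrsim1$. If $\Lambda$ is bounded, this is the first inequality. If $\Lambda$ is large, Lemma~\ref{weights}(c) gives $k\lesssim J\ell^2/\Lambda$ with weighted probability at least $1/2$, and there $|T_1|\ge1$ by Lemma~\ref{posterior}(a). Since $|aT_a-T_1|\lesssim\alpha\le1/C_0$, claim \eqref{angle} follows.

Let $z=Wx$. Summing the coordinates gives $\one^\top z=\bar x\langle T_a,T_1\rangle+\langle T_a,y^\top Y\rangle$. By \eqref{angle},
\begin{equation}\label{shift}
|\bar x|\,\|T_1\|+\|x^\top Y\|\le\Omega^C|\one^\top z|+C\ell^2\|y\|_\infty .
\end{equation}
Changing the sign of $x$ if necessary, choose $j$ with $y_j=\|y\|_\infty$. Lemmas~\ref{conditional}(a) and \ref{weights}(d) give
\[
(Ly)_j=\sum_{l\ne j}(-L_{jl})(y_j-y_l)\ge c\|y\|_\infty/\Lambda .
\]
On the other hand, by \eqref{shift},
\[
(Ly)_j=z_j-\langle X_j,x^\top Y\rangle\le\Omega^C\|z\|_*+C\ell^4\|y\|_\infty/J .
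\]
Fix $C_0$ so large that $C\ell^4/J\le c/(2\Lambda)$. Then $\|y\|_\infty\le\Omega^C\|z\|_*$, and \eqref{shift} bounds $|\bar x|$ in the same way. This proves \eqref{goal}.

\medskip\noindent\textbf{Case 2: condition \eqref{range} fails.}
Only (a) is needed, so let $b=b^0$. Now $\ell\sim\log J$, $\alpha\gtrsim\ell^{-4}$ and $J\le\Omega^C$. A lower bound polynomial in $1/J$ therefore suffices. We shall find $x'$ for which $x'^\top Wx$ is positive and not too small.

\emph{Step 1: reduction to extreme scores.}
Extend the weighted law to $(\theta,u)$ by the joint density $q(u|\theta;b)^af(\theta)/Z$. Then $\theta$ has density $e^{-H}f/Z$, with $H$ as in \eqref{H}. Given $\theta$, the responses are independent with success probabilities $\sigma(a(\theta-b_j))$.

Let $k'=S$ if $\theta<0$, and $k'=J-S$ otherwise. Its conditional mean and variance are of order $\nu=Je^{-a|\theta|}$. With $m_j=\min(P_j,1-P_j)$,
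\[
H\ge\sum_jm_j(1-m_j^\alpha)\gtrsim Je^{-|\theta|}\min\{1,\alpha(1+|\theta|)\}.
\]
Since $Z\ge e^{-C\ell^2}$, the event $H\le C'\ell^2$ has probability at least $1-e^{-\ell^2}$ for a suitable $C'$. On this event $Je^{-|\theta|}\lesssim\ell^6$, so $|\theta|\ge\ell/2$. Using the bound on $H$ again,
\begin{equation}\label{nu}
\nu\lesssim\ell^6,\qquad
\alpha^2\nu\lesssim\frac{(\alpha\ell)^2e^{-\alpha\ell/2}}{\min(1,\alpha\ell)}\lesssim e^{-\alpha\ell/4}.
\end{equation}
Set $k_0=\ell^7$ if $\alpha\le\ell^{-1/2}$, and $k_0=\ell^{3/4}$ otherwise. The conditional probability of $k'\ge m$ is at most $(C\nu)^m/m!$. By \eqref{nu}, the event
\[
\mathcal G=\{H\le C'\ell^2,\ k'\le k_0\}
\]
has probability $1-O(J^{-100})$.

From now on we condition on $\mathcal G$. We write $\bE$ for the resulting expectation and use it to define $\langle\cdot,\cdot\rangle$. This changes each entry of $W$ by $O(J^{-100})$. It does not change the law of $u$ given $(\theta,S)$, and $k'=k$ on $\mathcal G$.

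Write $\phi^\bullet=\bE[\phi\mid\operatorname{sign}\theta]$ and $\phi^\circ=\phi-\phi^\bullet$. This decomposition is orthogonal for both divergences. By Lemma~\ref{weights}(a) and the normal tail bound, $|\theta|\le\ell+C$ with probability at least $1/2$. Hence $\bE\nu\gtrsim1/J$. Truncating $k'$ from above can only decrease its conditional moments. Together with \eqref{nu}, these facts give
\begin{equation}\label{K}
K:=\bE k\asymp\bE\nu\asymp\bE\Var(k\mid\theta)\gtrsim1/J,\qquad
\alpha^2\bE k^2\lesssim K,\qquad \alpha^4k^\bullet\lesssim\ell^{-2}.
\end{equation}

\emph{Step 2: comparison of $T_a$ and $T_1$.}
For real $k\le k_0$, Lemma~\ref{posterior}(a) gives $|\hat\theta|\sim\ell$. By \eqref{mode} and symmetry, $A''(\hat\theta)\sim k+\ell/(tD^2)$. Therefore
\begin{equation}\label{Tasym}
T_t=(1+o(1))\frac{\ell\operatorname{sign}(S-J/2)}{tD^2},\qquad
\frac{\partial T_t}{\partial S}=\frac{1+o(1)}{tD^2k+\ell}.
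\end{equation}
The choice of $k_0$ ensures that $\alpha k/(k+\ell)\le\ell^{-1/4}$. So the derivatives of $T_a$ and $T_1$ have ratio $1+o(1)$. Put $\omega=\|T_1^\circ\|$. Expressing conditional variances through increments, we obtain
\begin{equation}\label{omega}
\|(T_a-T_1)^\circ\|=o(\omega),\qquad
\ell^{-14}K\lesssim\omega^2\lesssim\bE\log^2(1+k/\ell)\lesssim K .
\end{equation}

\emph{Step 3: expansion of the residuals.}
Write $|x|=\|x\|_2/\sqrt J$, and normalize $|x|^2=\bar x^2+|y|^2=1$. Let $v$ be the probability vector with $v_j\propto e^{b_j\operatorname{sign}\theta}$. Put $\zeta=x^\top v=\bar x+O(|y|)$ and
\[
\chi=\begin{cases}x^\top u-k\zeta,&\theta<0,\\ k\zeta-x^\top(\one-u),&\theta>0.\end{cases}
\]
The variable $\chi$ depends on $x$ only through $y$.

On $\{\theta<0\}$ we have $P_j(\vartheta)=v_jA'(\vartheta)+O(e^{2\vartheta})$ for all real $\vartheta$. Lemma~\ref{posterior}(a) then gives $E_tP_j=(S-T_t)v_j+O(\ell^{14}/J^2)$. By symmetry, for both signs,
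\begin{equation}\label{resid}
x^\top r_t=\chi+\zeta T_t+O(\ell^{14}/J)=\chi+\zeta T_t+o(\omega).
\end{equation}

Let $\xi=\bE[\chi\mid\theta,S]$. On $\{\theta<0\}$, the correct answers are distributed as $k$ independent draws with probabilities proportional to $e^{-ab_j}$, conditioned to be distinct. They are distinct with probability $1-O(k^2/J)$, even given the first draw. Since $k^2/J\le\alpha$, it follows that $\pi_j(S;ab)=kv_j(1+O(\alpha))$. The other sign is symmetric, so $|\xi|\lesssim\alpha k|y|$. By \eqref{K} and Lemma~\ref{conditional}(a),
\begin{equation}\label{xi}
\bE\xi^2\lesssim K|y|^2,\qquad \|\alpha\xi^\bullet\|^2\lesssim K|y|^2/\ell^2,\qquad
\|\chi-\xi\|^2=\bE[y^\top\Gamma y]\gtrsim K|y|^2 .
\end{equation}

Set $R=\chi+\zeta T_1$. By orthogonality,
\[
\|R\|^2=\|\chi-\xi\|^2+\|\xi^\circ+\zeta T_1^\circ\|^2+\|R^\bullet\|^2 .
\]
The first term gives $\sqrt K|y|\lesssim\|R\|$. Also $\|\xi^\circ+(\zeta-\bar x)T_1^\circ\|\lesssim\sqrt K|y|$, so the second term gives $|\bar x|\omega\lesssim\|R\|$. Since $\omega\lesssim\sqrt K$, we conclude that
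\begin{equation}\label{R}
\sqrt K|y|+\omega\lesssim\|R\| .
\end{equation}

\emph{Step 4: choice of $x'$.}
Let $x'=x+\rho\one$, with a scalar $\rho=O(1/\ell)$ to be chosen, and put $R'=\chi+(\zeta+\rho)T_a$. By \eqref{resid}, $x'^\top r_a=R'+o(\omega)$. By \eqref{omega}, $\|(R'-R)^\circ\|=o(\omega)$. The remaining component satisfies
\[
(aR'-R)^\bullet=\alpha\xi^\bullet+\{\zeta(aT_a-T_1)^\bullet+a\rho T_a^\bullet\}.
\]
The first term has seminorm $o(\|R\|)$, by \eqref{xi} and \eqref{R}. For the term in braces, recall that $aT_a-T_1=O(1)$.

For DPD take $\rho=0$. By \eqref{Tasym}, the term in braces has norm at most
\[
C\|\zeta T_1^\bullet\|/\ell\le C(\|R^\bullet\|+\|\xi^\bullet\|)/\ell=o(\|R\|).
\]
For $\gamma$-divergence, the two values of $T_a^\bullet$ differ by an amount of order $\ell$. We can thus choose $\rho=O(1/\ell)$ so that the term in braces takes the same value for both signs. Its seminorm is then zero.

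In both cases, up to errors of seminorm $o(\|R\|)$,
\[
x'^\top r_a=R^\circ+R^\bullet/a,\qquad x^\top r_1=R^\circ+R^\bullet .
\]
Since $a\le2$, their inner product is at least $\|R\|^2/3\gtrsim\omega^2\gtrsim\ell^{-14}/J$. Removing the conditioning changes it by $O(J^{-98})$. As $\|x'\|_1\le2J$ and $\|x\|_\infty\le\sqrt J$, we get $\|Wx\|_\infty\ge J^{-3}\|x\|_\infty$ for large $J$. This proves \eqref{goal}.
\end{proof}

\section{Uniform Convergence}
\begin{lemma}\label{uniform}
For $\gamma$-divergence and $\eta\le1$,
\[
\E\sup_{b\in\B}\|\Psi^{(I)}(b)-\Psi(b)\|_*\le\Omega^C\{\log^3J/(NI)\}^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal H$ be the convex hull of the functions $\pm u_j$ and $\pm1_{\{S\ge m\}}$, $0\le m\le J$. A function $x^\top u+G(S)$ lies in $M\mathcal H$ if $\|x\|_1$, $|G(0)|$ and the total variation of $G$ sum to at most $M$.

We have $\log w=-\alpha b^\top u+G(S)$, where $G'=aE_a\theta-E_1\theta=O(\alpha\tau)$ by Lemma~\ref{posterior}. Also $\int_0^J\tau\,dS\lesssim J$, and $|G(0)|\lesssim\Lambda$ by \eqref{wlower}. Thus $g_1=\log(\bar w/w)$ is nonnegative and lies in $C\Lambda\mathcal H$. The functions $E_aP_j$ and $T_a$ are increasing in $S$. Hence each of $\pm\psi_j$ and $\pm\one^\top\psi$ has the form $\bar we^{-g_1}g_2$, with $g_2\in M\mathcal H$ and $M=C\Lambda\log J$. For two such functions,
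\[
|\bar we^{-g_1}g_2-\bar we^{-\tilde g_1}\tilde g_2|\le M\bar w|g_1-\tilde g_1|+\bar w|g_2-\tilde g_2| .
\]

We use Theorem 3 of Maurer (2016). If real functions $\varphi_i$ and vector functions $\phi_i$ on a countable set satisfy $\varphi_i(s)-\varphi_i(s')\le\|\phi_i(s)-\phi_i(s')\|_2$, then, for independent random signs,
\[
\E\sup_s\sum_i\varepsilon_i\varphi_i(s)\le\sqrt2\,\E\sup_s\sum_{i,m}\varepsilon_{im}\phi_i(s)_m .
\]
Symmetrize, and apply this on a countable dense subset of $\B$ with $\phi_i=\sqrt2\,\bar w\,(Mg_1,g_2)$ evaluated at the $i$th pattern. The expectation in the lemma is at most
\[
CM\Lambda\,\E\sup_{g\in\mathcal H}\frac1I\sum_{i=1}^I\varepsilon_i\bar w(u_i)g(u_i)
\lesssim M\Lambda\Big(\frac{\E_p\bar w^2\,\log J}{I}\Big)^{1/2},
\]
because $\mathcal H$ is the convex hull of $4J+2$ functions bounded by one. Finally, $\E_p\bar w^2\le\Omega^C/N$ by Lemma~\ref{weights}(b) and the definition of $\eta$.
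\end{proof}

\end{document}
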